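# How Did My Neural Network Reach Its Minimizer?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient descent (GD) and mini-batch stochastic gradient descent (SGD) take the linearization of an overparameterized neural network (NN) to the same minimizer. One might therefore expect a wide NN to keep no record of how it was trained. We prove the opposite for ReLU-NNs with at least two hidden layers, in the neural tangent kernel regime. From the converged weights and the training inputs, an explicit algorithm recovers the mini-batches in their order, the learning rates, and the iterates, including the unknown initialization. At width $m$ and learning rate $\eta$ it recovers the first $c\,\eta^{-1}\log m$ steps, after which the training loss is polynomially small. It tolerates any perturbation of the weights of Euclidean norm $m^{-1/4-\gamma}$, for fixed $\gamma>0$. The exponent $1/4$ is optimal, and so is the order of the number of steps among algorithms with this tolerance.

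**Keywords:** Overparameterization · Stochastic Optimization · Neural Networks.

## 1 Introduction

An overparameterized NN has many minimizers of zero training loss, and the training procedure selects one of them. Nonnenmacher, Reeb and Steinwart [13] examined which parts of the procedure matter for this selection. The initialization scale and adaptive optimization do. Non-adaptive mini-batching essentially does not: GD and SGD take the linearized NN to exactly the same parameters, so the two trained functions differ only by a linearization error [13, Thm. 4(a)].

We ask the inverse question. *Given the minimizer, can one tell how it was reached?*

For the linearized NN one cannot, and the actual NN does not look more promising. The distance between its GD and SGD minimizers tends to zero as the width grows. This small difference is masked by an unknown Gaussian initialization, and every mini-batch has been followed by infinitely many others. Nevertheless, the minimizer of a wide ReLU-NN contains a step-by-step record of training.

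We prove three results.

- The training path is visible in the final weights. A signed count of neurons near the ReLU kink, viewed as a function of an $N$-dimensional parameter, has a peak for each iterate. The height of the peak is the step taken there (Sect. 3).
- A simple algorithm reads off the batches exactly, and the learning rates and iterates up to polynomially small errors. For polynomially small learning rates it recovers polynomially many batches (Sect. 4).
- The record has Euclidean size $m^{-1/4+o(1)}$. Smaller perturbations cannot erase it, while larger ones can. In particular, the GD and SGD minimizers are $m^{-1/4+o(1)}$ apart, yet the total variation distance between their laws tends to one (Sect. 5).

## 2 Background

Fix distinct inputs $x_1,\dots,x_N$ in the unit ball of $\mathbb R^d$, $d\ge2$, and labels $Y\in\mathbb R^N$. Fix also a depth $L\ge3$ and a scale $\sigma>0$. With $a(h)=\max\{h,0\}$ and hidden width $m$, the NN is $f_\theta=h^L$, where

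$$h^1(x)=\tfrac{\sigma}{\sqrt d}W^1x+\sigma b^1,\qquad h^l(x)=M^la(h^{l-1}(x))+\sigma b^l,\quad M^l=\tfrac{\sigma}{\sqrt m}W^l\quad(2\le l\le L).$$

All weights and biases in $\theta_0$ are independent standard normal, and all are trained. Derivatives are computed by backpropagation with $a'(0)=0$. The feature map is the row vector $\phi_\theta(x)=\nabla_\theta f_\theta(x)$, and $\phi_\theta(X)$ has rows $\phi_\theta(x_i)$.

An SGD step on the squared loss, with nonempty batch $B_t\subseteq\{1,\dots,N\}$ and learning rate $\eta_t$, reads

$$\theta_{t+1}=\theta_t+\phi_{\theta_t}(X)^T\rho_t,\qquad \rho_t=S_tr_t,\qquad r_t=Y-f_{\theta_t}(X).\tag{1}$$

Here $S_t$ is diagonal, with entries $\eta_t/|B_t|$ on $B_t$ and zero elsewhere. We describe the position of the $t$-th iterate by the sum of the remaining steps,

$$R_t=\sum_{t'\ge t}\rho_{t'}\in\mathbb R^N .$$

Fix an integer $E$. We call $(B_t,\eta_t)_{t\ge0}$ an *$\eta$-schedule* if $\eta/E\le\eta_t\le\eta$ and any $E$ consecutive batches cover all indices. This includes GD, cyclic SGD and random reshuffling. Schedules may depend on $m$. Random schedules are assumed independent of $\theta_0$, and we condition on them.

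The infinite-width kernels [7, 11] start from $\Theta^1_{ij}=\Sigma^1_{ij}=\sigma^2(1+\langle x_i,x_j\rangle/d)$. For $g\sim\mathcal N(0,\Sigma^l)$, set

$$\Pi^l_{ij}=\mathbb P(g_i>0,\,g_j>0),\qquad \Sigma^{l+1}_{ij}=\sigma^2\big(1+\mathbb E\,a(g_i)a(g_j)\big),\qquad \Theta^{l+1}_{ij}=\Sigma^{l+1}_{ij}+\sigma^2\Pi^l_{ij}\Theta^l_{ij}.$$

The neural tangent kernel (NTK) is $\Theta=\Theta^L$. All these matrices have positive entries. The functions $(w,b)\mapsto a(\langle w,x_i\rangle/\sqrt d+b)$ have their kinks on distinct hyperplanes, so they are linearly independent and $\Sigma^2$ is positive definite. By induction, $\Sigma^l$, $\Pi^l$ and $\Theta^l$ are positive definite for all $l\ge2$.

Norms are Euclidean or operator norms unless marked otherwise. Constants $c,C>0$ depend only on the data and on $L,\sigma,E$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(m^{-K})$ for every $K$.

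Following [5], we write $U\prec V$ or $U=O_\prec(V)$ if, for every $\nu>0$, we have $|U|\le m^\nu V$ w.o.p. For a family indexed by neurons, times or parameters, the inequality must hold for the whole family at once. All probability bounds are uniform in the schedule.

## 3 Impact of the training path on the minimizer

Fix $\gamma\in(0,1/12]$. An *observation* of the minimizer $\theta_\infty=\lim_t\theta_t$ is any $\theta$ with

$$\|\theta-\theta_\infty\|\le m^{-1/4-\gamma}.\tag{2}$$

It may be $\theta_\infty$ itself, a late iterate, or an adversarial modification.

For each neuron $k$ of the last hidden layer, we compute from $\theta$ and $X$

$$\omega_k(\theta)=\sigma W^L_k,\qquad z^i_k(\theta)=\sqrt m\,h^{L-1}_k(x_i),\qquad u^i_k(\theta)=\sqrt m\,\phi_\theta(X)\,\nabla_\theta h^{L-1}_k(x_i)^T\in\mathbb R^N .$$

To first order, $z^i_k-u^i_k\cdot p$ is the rescaled pre-activation after moving the parameters back by $\phi_\theta(X)^Tp$. Put

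$$\lambda=m^{\gamma/11},\qquad \epsilon=\lambda^{-4},\qquad \chi(y)=e^{-\lambda^2y^2/2},\qquad \psi(v)=v\max\{1-|v|,0\}.$$

Our statistic counts the neurons of small output weight that this move places near the kink, with the sign of their output weight:

$$Q_i(p)=-\frac{1}{Z_i\,\epsilon^2\sqrt m}\sum_{k=1}^m\psi\Big(\frac{\omega_k(\theta)}{\epsilon}\Big)\,\chi\big(z^i_k(\theta)-u^i_k(\theta)\cdot p\big),\qquad Z_i=\frac{\Theta^{L-1}_{ii}}{12\pi\sigma\,(\Sigma^{L-1}_{ii})^{1/2}}.\tag{3}$$

**Theorem 1.** *There is $\eta_0>0$ such that the following holds for every $\eta$-schedule with $\eta\le\eta_0$. W.o.p. the iterates converge to a parameter $\theta_\infty$ of zero training loss. Uniformly over all observations $\theta$, all $i$ and all $\|p\|\le\log m$,*

$$Q_i(p)=\sum_{t=0}^\infty\rho_{t,i}\,\Psi_i(p-R_t)+O_\prec(1/\lambda),\qquad \Psi_i(v)=\big(1+\lambda^2v^T\Gamma_iv\big)^{-1/2}.\tag{4}$$

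*The symmetric matrices $\Gamma_i$ depend on $\theta_0$ but not on the schedule, and their eigenvalues lie in $[c,C]$ w.o.p.*

The function $\Psi_i$ is a peak of height one and width of order $1/\lambda$. Thus $Q=(Q_1,\dots,Q_N)$ has a peak of height $\rho_t$ at each position $R_t$ that training visited.

The idea of the proof (App. A.2) is as follows. In step $t$, the rescaled pre-activation $z^i_k$ moves for two reasons. Changes in the earlier layers shift it by about $\zeta_k\cdot\rho_t$, where $\zeta_k\in\mathbb R^N$ is a Gaussian vector attached to the neuron. The neuron's own gradient on $x_i$ adds a shift proportional to $\omega_k\rho_{t,i}$, but only if $z^i_k>0$.

The second shift opens a narrow gap in the distribution of pre-activations at zero, or creates a narrow overlap, depending on the sign of $\omega_k\rho_{t,i}$. The first shift then carries this defect away from zero, and at convergence it lies at $\zeta_k\cdot R_t$. Since $u^i_k\approx\zeta_k$ when $\omega_k$ is small, the final weights provide projections of the path in known random directions. The statistic (3) is the back-projection used in tomography.

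Depth supplies the vectors $\zeta_k$, and we show that their covariance $\Gamma_i$ is non-degenerate for every training set. The nonlinearity is needed as well: in the linearized NN the gates are frozen, so all steps act on the same defect.

## 4 Recovery of the training procedure

Let $\mu=\lambda^{-1/5}=m^{-\gamma/55}$, and let $\mathcal G$ be the set of grid points $p\in\lambda^{-2}\mathbb Z^N$ with $\|p\|\le\log m$. Start with $\mathcal P=\{p\in\mathcal G:\|Q(p)\|_\infty\ge\mu/2\}$. For $t=0,1,\dots$, while $\mathcal P$ is nonempty, do the following.

- (a) Let $\hat R_t$ maximize $p^T\Theta p$ over $\mathcal P$.
- (b) Let $\hat\rho_{t,i}$ be the value of $Q_i$ of largest modulus on the grid points within distance $\mu^3$ of $\hat R_t$. Remove these points from $\mathcal P$.
- (c) Output the estimates below, using any $i\in\hat B_t$ for $\hat\eta_t$:

$$\hat B_t=\{i:|\hat\rho_{t,i}|\ge\mu/2\},\qquad \hat\eta_t=\frac{|\hat B_t|\,\hat\rho_{t,i}}{(\Theta\hat R_t)_i},\qquad \hat\theta_t=\theta-\phi_\theta(X)^T\hat R_t .$$

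The algorithm is not given the initialization, the labels, the batch sizes or $\eta$. For fixed $N$ it takes polynomially many operations in $m$.

**Theorem 2.** *Let $\beta=\gamma/\big(55(4+2\|\Theta\|)\big)$, and consider an $\eta$-schedule with $m^{-\beta}\le\eta\le\eta_0$. For all large $m$, the following holds with probability at least $1-m^{-\beta}$. For every observation $\theta$ and every $t\le\beta\eta^{-1}\log m$,*

$$\hat B_t=B_t,\qquad |\hat\eta_t/\eta_t-1|\le\mu,\qquad \|\hat\theta_t-\theta_t\|\le\mu^3 .$$

The proof is in App. A.3. Thm. 1 locates the points $R_t$, and their order is determined by the decrease of $R_t^T\Theta R_t$.

The residual and the length of the remaining path both decay like $e^{-c\eta t}$ (Lemma 4). The recovered steps therefore make up the whole path except for a final piece of polynomially small length. The error in $\hat\theta_t$ is the unnormalized Euclidean norm over all parameters. For $\eta=m^{-\beta}$, the minimizer reveals $\beta m^\beta\log m$ consecutive batches.

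## 5 Impact of perturbations

For the linearized NN, every convergent schedule ends at

$$\theta^{\rm lin}_\infty=\theta_0+\phi_{\theta_0}(X)^T\big(\phi_{\theta_0}(X)\phi_{\theta_0}(X)^T\big)^{-1}r_0 ,$$

as in [13]. Comparing with this point shows that the tolerance in Thm. 2 is sharp.

**Theorem 3.** *For $\eta$-schedules with $\eta\le\eta_0$:*

*(a) $\|\theta_\infty-\theta^{\rm lin}_\infty\|\prec m^{-1/4}$.*

*(b) There is $C$ such that two schedules which agree for $t<C\eta^{-1}\log m$ give minimizers at distance $O_\prec(1/m)$ when started from the same $\theta_0$.*

By (a), a perturbation of norm $m^{-1/4+\gamma}$ can replace the minimizer by a point that does not depend on the schedule. No algorithm can then recover anything about the schedule. By (b), the minimizers of two schedules that differ only after step $C\eta^{-1}\log m$ are observations of each other. No algorithm that handles all observations can tell these schedules apart.

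**Corollary 1.** *Take two different schedules as in Thm. 1 that do not depend on $m$, for example GD and SGD with batches smaller than $N$. The total variation distance between the laws of their minimizers tends to one. From a common initialization, for every $\gamma>0$ and with probability tending to one,*

$$m^{-1/4-\gamma}\le\|\theta_\infty-\theta_\infty'\|\le m^{-1/4+\gamma}.$$

The proofs are in App. A.4.

## 6 Related work

The comparison of GD and SGD in [13] rests on linearization [1, 7, 11] and concerns the trained function. Our results concern the trained weights and do not contradict it. It is well known that data order changes the SGD iterates, see for example [3]. Such a change need not be detectable when the initialization is unknown.

The closest work on detecting order concerns language models. Kuditipudi et al. [10] test whether a model derives from a run with a given example order, with exact control of false positives and empirically demonstrated power. Krasheninnikov et al. [9] find experimentally that the order of fine-tuning stages is linearly encoded in activations. Work on proofs of learning and on forging [2, 8, 15] asks whether given checkpoints are consistent with claimed batches. We know of no earlier theorem that reconstructs an unknown batch sequence or training path from a single converged NN.

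Reconstruction attacks recover the training set rather than the procedure. Haim et al. [6] use the optimality conditions of margin maximization. Loo et al. [12] prove recovery in the infinite-width NTK regime when the initialization is known, from an equation that is the same for all schedules. Activation crossings are also the subject of the recent preprint [17]. We have seen only excerpts of it, which concern identifying a network from its initial function and NTK.

Several of our tools are borrowed. The $m^{2/3}$ bound on gate changes, and their treatment as sparse perturbations, come from Allen-Zhu, Li and Song [1]. Gaussian conditioning, and the split of a reused weight matrix into a Gaussian part and a self-interaction, are familiar from [4, 16].

## 7 Discussion

In a wide ReLU-NN, the choice of mini-batches has a vanishing effect on the location of the minimizer, but the minimizer still determines that choice. Closeness to the linearized model therefore says little about what the weights reveal.

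Our results are asymptotic in the width for a fixed training set with known inputs. Apart from the threshold $1/4$, the exponents are not optimized. We have run no experiments and make no claim about practical widths. The proof uses the jump of $a'$ and a second hidden layer, so it does not cover smooth activations or $L=2$. We also leave open whether exactly known weights reveal steps beyond order $\eta^{-1}\log m$.

## A Proofs and technical lemmas

### A.1 Estimates near the initialization

We use the inequalities of Hoeffding and Bernstein, and the standard bound $\|M^l\|\le C$ w.o.p. We also use the Hanson–Wright inequality [14]: for a standard normal vector $g$, a fixed square matrix $A$ and $y>0$,

$$|g^TAg-\operatorname{tr}A|\le C\big(\|A\|_F\sqrt y+\|A\|y\big)\quad\text{with probability at least }1-2e^{-y}.$$

Quantities without a parameter argument are evaluated at $\theta_0$. In particular, $\omega\in\mathbb R^m$ is the initial vector of output weights. Let $s=\lceil m^{2/3}\rceil$, and define the norm

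$$\|v\|_{(s)}=\max_{|S|\le s}\Big(\sum_{k\in S}v_k^2\Big)^{1/2}.$$

**Lemma 1.** *Let $M=M^l$ with $2\le l\le L-1$. Let $A$ be an $m\times m$ matrix independent of $W^l$ with $\|A\|\prec1$, and put $G=MAM^T-\sigma^2m^{-1}\operatorname{tr}(A)\,\mathrm{Id}$. All entries of $G$ are $O_\prec(m^{-1/2})$. Uniformly over vectors $v$ with $O_\prec(s)$ nonzero entries,*

$$\|MAv\|_{(s)}+\|Gv\|_{(s)}\prec m^{-1/6}\|v\|.$$

**Proof.** Condition on $A$ and fix unit vectors $w,v$. The variable $w^TMAv$ is centered Gaussian with variance at most $\sigma^2\|A\|^2/m$. The variable $w^TGv$ is a centered quadratic form in $W^l$ with matrix $\sigma^2m^{-1}(wv^T)\otimes A$. This matrix has Frobenius norm at most $\sigma^2\|A\|/\sqrt m$ and operator norm at most $\sigma^2\|A\|/m$. Hanson–Wright with basis vectors gives the first claim.

Next take $1/4$-nets of the unit spheres of all $s$-dimensional coordinate subspaces. They contain $e^{O(s\log m)}$ points in total. A union bound shows that both bilinear forms are $O_\prec(\sqrt{s/m})$ on all pairs of $s$-sparse unit vectors. Finally, split $v$ into $O_\prec(1)$ vectors that are $s$-sparse. ∎

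Let $J^l_\theta(x)$ be the Jacobian of $h^l(x)$ with respect to $\theta$. Let $D^l_{\theta,i}$ be the diagonal matrix of *gates* $\mathbf 1\{h^l_{\theta,k}(x_i)>0\}$. The matrices $T^l_{ij}(\theta,\theta')=J^l_\theta(x_i)J^l_{\theta'}(x_j)^T$ satisfy $T^1_{ij}=\Sigma^1_{ij}\mathrm{Id}$ and

$$T^{l+1}_{ij}(\theta,\theta')=\hat\Sigma^{l+1}_{ij}(\theta,\theta')\,\mathrm{Id}+M^{l+1}_\theta D^l_{\theta,i}\,T^l_{ij}(\theta,\theta')\,D^l_{\theta',j}(M^{l+1}_{\theta'})^T,\tag{5}$$

where

$$\hat\Sigma^{l+1}_{ij}(\theta,\theta')=\sigma^2\big(1+m^{-1}\langle a(h^l_\theta(x_i)),a(h^l_{\theta'}(x_j))\rangle\big),\qquad\hat\Sigma^1=\Sigma^1 .$$

At initialization, write $A^l_{ij}=D^l_iT^l_{ij}D^l_j$.

**Lemma 2.** *At initialization, up to errors $O_\prec(m^{-1/2})$,*

$$\hat\Sigma^l_{ij}=\Sigma^l_{ij},\qquad (T^l_{ij})_{kk}=\Theta^l_{ij}\qquad(l\le L),$$

$$m^{-1}\operatorname{tr}(D^l_iD^l_j)=\Pi^l_{ij},\qquad m^{-1}\operatorname{tr}A^l_{ij}=\Pi^l_{ij}\Theta^l_{ij}\qquad(l<L).$$

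*For deterministic $\tau\ge m^{-1/2}$, we have $\#\{k:|h^l_k(x_i)|\le\tau\}\prec m\tau$.*

**Proof.** Given the earlier layers, the vectors $h^l_k(X)$ are independent $\mathcal N(0,\hat\Sigma^l)$, with variances at least $\sigma^2$. This gives the last claim.

Bernstein's inequality puts $\hat\Sigma^{l+1}_{ij}$ and $m^{-1}\operatorname{tr}(D^l_iD^l_j)$ within $O_\prec(m^{-1/2})$ of their conditional means. For $l=1$ these means are the stated limits. For $l\ge2$ they are smooth functions of $\hat\Sigma^l$ near the positive definite matrix $\Sigma^l$. These two estimates follow by induction.

The estimate for the diagonal of $T^l_{ij}$ implies the one for $\operatorname{tr}A^l_{ij}$. The matrix $A^l_{ij}$ has norm $O_\prec(1)$ and is independent of $W^{l+1}$. Hence (5) and Hanson–Wright give the estimate for the diagonal of $T^{l+1}_{ij}$. ∎

Let $\mathcal B=\{\theta:\|\theta-\theta_0\|\le\log m\}$. On $\mathcal B$ we have $\|M^l_\theta-M^l\|\prec m^{-1/2}$ and $\|\omega(\theta)-\omega\|\prec1$. Induction over the layers gives, w.o.p., $\|h^l_\theta(x_i)\|\le C\sqrt m$ and

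$$\|h^l_\theta(x_i)-h^l_{\theta'}(x_i)\|\le C\|\theta-\theta'\|\qquad(\theta,\theta'\in\mathcal B).\tag{6}$$

In particular, the scalars $\hat\Sigma^l_{ij}$ vary by $O_\prec(m^{-1/2})$ on $\mathcal B$.

Call a gate *flipped* if it differs from its initial value. The pre-activation of a flipped gate either started within $m^{-1/3}$ of zero or moved by at least $m^{-1/3}$. By Lemma 2 and (6), only $O_\prec(s)$ gates are flipped at any point of $\mathcal B$.

For $l<L$, define

$$\delta^l_{\theta,j}=D^l_{\theta,j}(M^{l+1}_\theta)^T\cdots(M^{L-1}_\theta)^TD^{L-1}_{\theta,j}\,\omega(\theta),$$

$$U^l_{ij}(\theta,\theta')=\sqrt m\,J^l_\theta(x_i)\phi_{\theta'}(x_j)^T=T^l_{ij}(\theta,\theta')\,\delta^l_{\theta',j},$$

where $\delta^{L-1}_{\theta,j}=D^{L-1}_{\theta,j}\omega(\theta)$. For the last hidden layer we abbreviate

$$M=M^{L-1},\qquad D_{\theta,j}=D^{L-1}_{\theta,j},\qquad A_{ij}=A^{L-2}_{ij},\qquad\kappa=\Theta^{L-1}.$$

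Let $G_{ij}$ be the matrix of Lemma 1 for $A=A_{ij}$, and put $\xi_{ij}=G_{ij}D_j\omega$.

**Lemma 3.** *The entries of $U^l_{ij}(\theta_0,\theta_0)$ and of $\xi_{ij}$ are $O_\prec(1)$. Moreover:*

*(a) Let $\alpha\ge0$. On any, possibly random, subset of $\mathcal B$ where $O_\prec(m^\alpha)$ gates are flipped,*

$$\|\phi_\theta(X)-\phi(X)\|\prec m^{(\alpha-1)/2},\qquad \|U^l_{ij}(\theta,\theta')-U^l_{ij}(\theta_0,\theta_0)\|\prec m^{\alpha/2}.$$

*(b) Uniformly over $\theta,\theta'\in\mathcal B$,*

$$\big\|U^{L-1}_{ij}(\theta,\theta')-\xi_{ij}-\kappa_{ij}D_{\theta',j}\,\omega\big\|_{(s)}\prec m^{1/6}.$$

**Proof.** A matrix of norm $O_\prec(1)$ built from the initial hidden layers is independent of the Gaussian vector $\omega$. It therefore maps $\omega$ to a vector with entries $O_\prec(1)$. This proves the first claim.

(a) By (5), each of $U^l_{ij}$ and $\delta^l_j$ is a sum of at most $L$ terms. Each term is a bounded scalar times a product of weight and gate matrices, applied to the output weights. Replace the scalars, weight matrices and output weights by their initial values. Since $\|\omega\|\prec\sqrt m$, the error has norm $O_\prec(1)$.

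Now write each gate matrix as its initial value plus a diagonal matrix $F$ supported on the flipped gates, and multiply out. In a term containing some $F$, the rightmost $F$ acts on a vector with entries $O_\prec(1)$. The term thus has norm $O_\prec(m^{\alpha/2})$. This bounds the changes of $U^l_{ij}$ and $\delta^l_j$.

The blocks of $\phi_\theta(x_j)$ are

$$\frac{\sigma\,\delta^1x_j^T}{\sqrt{md}},\qquad \frac{\sigma\,\delta^la(h^{l-1})^T}{m},\qquad \frac{\sigma\,\delta^l}{\sqrt m},\qquad \frac{\sigma\,a(h^{L-1})}{\sqrt m},\qquad \sigma,$$

so the bound for $\phi$ follows.

(b) Use the same expansion with $\alpha=2/3$. The terms with no $F$ in layers $1,\dots,L-2$ sum to

$$\big(\hat\Sigma^{L-1}_{ij}\mathrm{Id}+MA_{ij}M^T\big)D_{\theta',j}\omega=\big(\kappa_{ij}+O_\prec(m^{-1/2})\big)D_{\theta',j}\omega+\xi_{ij}+G_{ij}(D_{\theta',j}-D_j)\omega,$$

where we used Lemma 2. The scalar error contributes $O_\prec(1)$ in norm. By Lemma 1, the last term has $(s)$-norm $O_\prec(m^{-1/6}m^{1/3})$.

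Split each remaining term just before its leftmost $F$. It then has the form $MA'v$. Here $A'$ is one of boundedly many products of initial quantities from layers at most $L-2$, so it is independent of $W^{L-1}$. The vector $v$ has $O_\prec(s)$ nonzero entries and, as in (a), norm $O_\prec(m^{1/3})$. Lemma 1 applies again. ∎

Let $\Lambda_t=(\mathrm{Id}-\Theta S_{t-1})\cdots(\mathrm{Id}-\Theta S_0)$. Extend $\theta_t$ to real $t$ by linear interpolation, and call the resulting curve the *path*.

**Lemma 4.** *There are $\eta_0,c_1>0$ such that the following holds w.o.p. for $\eta\le\eta_0$. The length of the path and $\sum_t\|\rho_t\|$ are at most $C(\log m)^{3/4}$, and*

$$\|r_t\|\le Ce^{-c_1\eta t}\|r_0\|,\qquad\|\Lambda_t\|\le Ce^{-c_1\eta t}.$$

*Moreover,*

$$\|r_t-\Lambda_tr_0\|\prec m^{-1/6}e^{-c_1\eta t},\qquad \|r_t-\Theta R_t\|\prec m^{-1/6}.$$

**Proof.** For a Lipschitz function $g$ of one variable, $(a\circ g)'=\mathbf 1\{g>0\}g'$ almost everywhere. Backpropagation therefore gives the true derivative almost everywhere along the path. It follows that

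$$r_{t+1}=(\mathrm{Id}-K_tS_t)r_t,\qquad K_t=\int_t^{t+1}\phi_{\theta_y}(X)\,\phi_{\theta_t}(X)^T\,dy.\tag{7}$$

While the path is in $\mathcal B$, Lemmas 2 and 3(a) give $\|K_t-\Theta\|\prec m^{-1/6}$.

Conjugate a product of $E$ consecutive factors in (7) by $\Theta^{-1/2}$. The result is

$$\mathrm{Id}-\Theta^{1/2}\Big(\sum S_t\Big)\Theta^{1/2}+O(\eta^2)+O_\prec(\eta m^{-1/6}).$$

The diagonal entries of $\sum S_t$ lie in $[\eta/(EN),E\eta]$. For small $\eta_0$ and large $m$, the displayed matrix has norm at most $1-c\eta$. Products of $n$ consecutive factors thus have norm at most $Ce^{-2c_1\eta n}$, and the same holds with $\Theta$ in place of $K_t$.

Given the hidden layers, $r_0\sim\mathcal N(Y,\hat\Sigma^L)$, so $\|r_0\|\le(\log m)^{3/4}$ w.o.p. If the path lies in $\mathcal B$ up to time $t$, its length up to time $t+1$ is at most

$$C\sum_{t'\le t}\eta\|r_{t'}\|\le C\|r_0\|<\tfrac12\log m .$$

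By induction the path stays in $\mathcal B$, and the first claims follow.

Telescoping the difference of the two matrix products gives $\|r_t-\Lambda_tr_0\|\prec m^{-1/6}\eta t\,e^{-2c_1\eta t}$, which implies the stated bound. The last claim follows from $r_t=\sum_{t'\ge t}K_{t'}\rho_{t'}$. ∎

We decrease $\eta_0$ so that $\eta_0\le1$ and $\eta_0\|\Theta\|\le1/2$.

### A.2 Proof of Thm. 1

Convergence to zero loss follows from Lemma 4. Fix $i$. We first separate the neurons counted by (3) from the rest of the NN.

Let $I=\{k:|\omega_k|\le\epsilon\}$. Bernstein's inequality gives

$$|I|=m\,\mathbb P(|\omega_1|\le\epsilon)\,\big(1+O_\prec(\epsilon^2)\big).$$

Write $W_k$ for the $k$-th row of $W^{L-1}$. Let $\mathcal F$ be generated by $I$ and by all initial parameters except $(W_k,b^{L-1}_k,\omega_k)_{k\in I}$. Given $\mathcal F$, these triples are i.i.d. The pair $(W_k,b^{L-1}_k)$ is standard normal, and $\omega_k$ is an independent $\mathcal N(0,\sigma^2)$ variable conditioned on $[-\epsilon,\epsilon]$.

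Let $\omega^\circ$ be $\omega$ with the entries in $I$ set to zero. Let $P_\perp$ project onto the orthogonal complement of the $N$ vectors $a(h^{L-2}(x_j))$. Define

$$\tilde A_j=P_\perp A_{ij}P_\perp,\qquad v_j=\tfrac{\sigma}{\sqrt m}\tilde A_jM^TD_j\omega^\circ,\qquad \zeta_{k,j}=W_kv_j,\qquad (\Gamma_i)_{jj'}=\langle v_j,v_{j'}\rangle .$$

The vectors $v_j$ are $\mathcal F$-measurable and lie in the range of $P_\perp$. Hence, given $\mathcal F$ and for $k\in I$, the three variables

$$\zeta_k\sim\mathcal N(0,\Gamma_i),\qquad \big(z^j_k(\theta_0)\big)_{j\le N}\sim\mathcal N(0,m\hat\Sigma^{L-1}),\qquad \omega_k\tag{8}$$

are independent. They are also independent across $k$.

Let $\bar r_0$ be the initial residual of the NN with output weights $\omega^\circ$. Put $\bar\rho_t=S_t\Lambda_t\bar r_0$ and $\bar R_t=\sum_{t'\ge t}\bar\rho_{t'}$. These are $\mathcal F$-measurable too.

**Lemma 5.** *For $k\in I$, we have $\xi_{ij,k}-\zeta_{k,j}\prec\epsilon^{3/2}$. Also $\sum_t\|\rho_t-\bar\rho_t\|\prec\epsilon^{3/2}$, and the eigenvalues of $\Gamma_i$ lie in $[c,C]$ w.o.p.*

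**Proof.** Given the hidden layers and the moduli $|\omega_k|$, the signs of the $\omega_k$ are independent and uniform. We apply Hoeffding's inequality to these signs three times.

First, the entries of $G_{ij}D_j(\omega-\omega^\circ)$ are $O_\prec(m^{-1/2}\epsilon|I|^{1/2})=O_\prec(\epsilon^{3/2})$, by Lemma 1. For $k\in I$ we have $\omega^\circ_k=0$, so

$$(G_{ij}D_j\omega^\circ)_k=\zeta_{k,j}+\tfrac{\sigma}{\sqrt m}W_k(A_{ij}-\tilde A_j)M^TD_j\omega^\circ .$$

Second, $(A_{ij}-\tilde A_j)M^TD_j$ has rank at most $2N$, and hence Frobenius norm $O_\prec(1)$. Its product with $\omega^\circ$ therefore has norm $O_\prec(1)$. This product is $\mathcal F$-measurable, so the last term of the display is $O_\prec(m^{-1/2})$. This proves the first claim.

Third, $\|r_0-\bar r_0\|\prec\epsilon(|I|/m)^{1/2}\prec\epsilon^{3/2}$. Lemma 4 and $m^{-1/6}\le\epsilon^{3/2}$ give the second claim.

For the last claim, condition on $\omega$, $b^{L-1}$, $W^{L-1}(\mathrm{Id}-P_\perp)$ and the earlier layers. This fixes the gates $D_j$. The vectors $g_j=P_\perp M^TD_j\omega^\circ$ are then jointly Gaussian and centered, with

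$$\mathbb E\,g_jg_{j'}^T=\hat\Pi_{jj'}P_\perp,\qquad \hat\Pi_{jj'}=\tfrac{\sigma^2}{m}\langle D_j\omega^\circ,D_{j'}\omega^\circ\rangle=\sigma^4\Pi^{L-1}_{jj'}+O_\prec(\epsilon^2).$$

Hanson–Wright gives

$$(\Gamma_i)_{jj'}=\sigma^2\hat\Pi_{jj'}H_{jj'}+O_\prec(m^{-1/2}),\qquad H_{jj'}=m^{-1}\operatorname{tr}(\tilde A_j^T\tilde A_{j'}).$$

The Gram matrix $H$ is bounded w.o.p. By Cauchy–Schwarz and Lemma 2, w.o.p.

$$H_{jj}\ge(m^{-1}\operatorname{tr}\tilde A_j)^2=(\Pi^{L-2}_{ij}\Theta^{L-2}_{ij})^2+o(1)\ge c .$$

Since $L\ge3$, the matrix $\Pi^{L-1}$ is positive definite. The Schur product theorem gives $\hat\Pi\circ H\succeq\lambda_{\min}(\hat\Pi)\operatorname{diag}(H)$, which finishes the proof. ∎

It remains to evaluate the sum in (3) up to $O_\prec(\mathcal E)$, where

$$\mathcal E=\epsilon^2\sqrt m/\lambda=\lambda\epsilon^{5/2}\sqrt m .$$

Since $\lambda\le m^{1/132}$, we have $m^{1/4}/\epsilon\le\mathcal E$.

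**Step 1: motion of the pre-activations.** The letter $e$ denotes vectors, possibly different at each occurrence, with $\|e\|_{(s)}\prec m^{1/4-\gamma}$ uniformly in all parameters. This includes the error in Lemma 3(b), because $\gamma\le1/12$.

Call $k$ *exceptional* for $e$ if $|e_k|>\epsilon^{3/2}$. If there are $n$ exceptional indices, then $\min\{n,s\}\,\epsilon^3\prec m^{1/2-2\gamma}=\epsilon^{11/2}\sqrt m$. Hence

$$n\prec\epsilon^{5/2}\sqrt m .\tag{9}$$

Put $z^j_{k,t}=z^j_k(\theta_t)$. Integrating Lemma 3(b) along the path, and using $\sum_t\|\rho_t\|\prec1$, gives

$$z^j_{k,t}=z^j_{k,0}+\sum_{t'<t}\sum_{j'}\rho_{t',j'}\Big(\xi_{jj',k}+\kappa_{jj'}\omega_k\mathbf 1\{z^{j'}_{k,t'}>0\}\Big)+e_k.\tag{10}$$

We represent the observation by an extra time index $*$, larger than all integers. Set

$$z^j_{k,*}=z^j_k(\theta),\qquad\rho_*=\bar\rho_*=-p,\qquad R_*=\bar R_*=0 .$$

The values of $R_t$ and $\bar R_t$ at integer times are unchanged. By (2) and (6), equation (10) also holds for $t=*$. The $j$-th coordinate of $u^i_k(\theta)$ is $U^{L-1}_{ij}(\theta,\theta)_k$, so Lemma 3(b) yields

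$$y_k:=z^i_k(\theta)-u^i_k(\theta)\cdot p=z^i_{k,0}+\sum_{t\le *}\sum_j\rho_{t,j}\Big(\xi_{ij,k}+\kappa_{ij}\omega_k\mathbf 1\{z^j_{k,t}>0\}\Big)+e_k.\tag{11}$$

In particular, $y_k=z^i_{k,0}+O_\prec(1)+e_k$. Lemma 2 and (9) then give $\sum_k\chi(y_k)^2\prec\sqrt m$. The function $\psi$ is 1-Lipschitz, and $\|\omega(\theta)-\omega\|\prec1$. By Cauchy–Schwarz, replacing $\omega(\theta)$ by $\omega$ in (3) changes the sum by $O_\prec(m^{1/4}/\epsilon)$. We are left with $\sum_{k\in I}\psi(\omega_k/\epsilon)\chi(y_k)$.

**Step 2: replacement by independent terms.** For $k\in I$, define

$$\bar z_{k,t}=z^i_{k,0}+\zeta_k\cdot(\bar R_0-\bar R_t),\qquad \bar y_k=z^i_{k,0}+\zeta_k\cdot(\bar R_0-p),$$

$$w_k=\sum_{t\le *}\Big(\kappa_{ii}\bar\rho_{t,i}\mathbf 1\{\bar z_{k,t}>0\}+\sum_{j\ne i}\kappa_{ij}\bar\rho_{t,j}\mathbf 1\{z^j_{k,0}>0\}\Big).$$

Let $\mathcal M_t$ be the set of $k\in I$ for which some indicator at time $t$ in $w_k$ differs from its counterpart in (11). By Lemma 5,

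$$|y_k-\bar y_k-\omega_kw_k|\le O_\prec(\epsilon^{3/2})+|e_k|+C\epsilon\sum_{t\le*}\|\bar\rho_t\|\,\mathbf 1\{k\in\mathcal M_t\}.\tag{12}$$

Fix a small $\nu>0$ and put $I'=\{k\in I:|z^i_{k,0}|\le m^\nu\}$. By (8), $|I'|\prec m^\nu\epsilon\sqrt m$. We claim that

$$\sum_{t\le*}\|\bar\rho_t\|\,|\mathcal M_t\cap I'|\prec\epsilon^{3/2}\sqrt m .\tag{13}$$

Indices that are exceptional in (10) at time $t$ contribute at most this much, by (9). For the other indices there are two cases.

- A mismatch at gate $j\ne i$ forces $|z^j_{k,0}|\le m^\nu$, by (10). The pair $(z^i_{k,0},z^j_{k,0})$ has conditional density at most $C/m$, so only $O_\prec(m^{2\nu})$ elements of $I'$ are affected.
- At gate $i$, (10) and Lemma 5 give $|z^i_{k,t}-\bar z_{k,t}|\prec\epsilon$. A mismatch therefore forces $|\bar z_{k,t}|\le\epsilon^{1/2}$.

In the second case, consider the variables $\sum_t\|\bar\rho_t\|\mathbf 1\{|\bar z_{k,t}|\le\epsilon^{1/2}\}$, with $\|\bar\rho_*\|$ replaced by its upper bound $\log m$. They do not depend on $p$ or $\theta$. Given $\mathcal F$, they are independent across $k\in I$ and bounded by $O_\prec(1)$. Their means are $O_\prec(\epsilon^{1/2}/\sqrt m)$, since $\bar z_{k,t}$ has conditional density at most $C/\sqrt m$. Bernstein's inequality now proves (13).

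For $k\in I\setminus I'$ that is not exceptional in (11), both $|y_k|$ and $|\bar y_k+\omega_kw_k|$ exceed one w.o.p. The two values of $\chi$ are then at most $e^{-\lambda^2/2}$. Since $\chi$ is $\lambda$-Lipschitz and bounded by one, (9), (12) and (13) give

$$\sum_{k\in I}\big|\chi(y_k)-\chi(\bar y_k+\omega_kw_k)\big|\prec\epsilon^{5/2}\sqrt m+\lambda\epsilon^{3/2}|I'|+\lambda\epsilon^{5/2}\sqrt m\prec m^\nu\mathcal E .$$

As $\nu$ is arbitrary, the left side is $O_\prec(\mathcal E)$.

**Step 3: concentration.** Set $\Xi_k(p)=\psi(\omega_k/\epsilon)\chi(\bar y_k+\omega_kw_k)$. Expectations below are conditional on $\mathcal F$. We work on an $\mathcal F$-measurable event of overwhelming probability on which $|I|\le C\epsilon m$, $\|\bar r_0\|\le\log m$, and the eigenvalues of $\hat\Sigma^{L-1}$ and $\Gamma_i$ lie in $[c,C]$. On this event $|w_k|\le C\log m$ and $|\omega_kw_k|\le1$.

The variables $\Xi_k(p)$ are conditionally i.i.d. and bounded by one. Since $\bar y_k$ has density at most $C/\sqrt m$, their second moments are at most $C/\sqrt m$. Bernstein's inequality gives

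$$\sum_{k\in I}\big(\Xi_k(p)-\mathbb E\,\Xi_k(p)\big)\prec m^{1/4}\le\mathcal E .$$

The indicators in $w_k$ do not depend on $p$. Thus $\Xi_k$ and its mean are $O_\prec(\lambda)$-Lipschitz in $p$. A net of mesh $m^{-2}$ makes the bound uniform over $\|p\|\le\log m$.

**Step 4: the mean.** Expand

$$\chi(\bar y_k+\omega_kw_k)=\chi(\bar y_k)+\omega_kw_k\chi'(\bar y_k)+O\Big(\epsilon^2(\log m)^2\sup_{|y-\bar y_k|\le1}|\chi''(y)|\Big).$$

The supremum has mean at most $C\lambda^2/\sqrt m$. Summed over $I$, the remainder contributes $O_\prec(\epsilon^3\lambda^2\sqrt m)=O_\prec(\mathcal E/\lambda)$.

By (8), $\omega_k$ is independent of $(\bar y_k,w_k)$. The term $\chi(\bar y_k)$ contributes zero because $\psi$ is odd. For the linear term, $\int v\psi(v)\,dv=1/6$ gives

$$|I|\;\mathbb E\big[\omega_k\psi(\omega_k/\epsilon)\big]=\frac{\epsilon^2m}{6\sqrt{2\pi}\,\sigma}\big(1+O_\prec(\epsilon^2)\big).\tag{14}$$

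To compute $\mathbb E[w_k\chi'(\bar y_k)]$, condition further on $\zeta_k$ and $(z^j_{k,0})_{j\ne i}$. Then $z=z^i_{k,0}$ has density $m^{-1/2}q(z/\sqrt m)$, where $q$ is a Gaussian density of variance at least $c$. The function $q$ is $C$-Lipschitz and independent of $\zeta_k$, and $\mathbb E\,q(0)=(2\pi\hat\Sigma^{L-1}_{ii})^{-1/2}$. Replacing $q(z/\sqrt m)$ by $q(0)$ costs at most

$$\frac{C\log m}{m}\;\mathbb E\int|z|\,\big|\chi'\big(z+\zeta_k\cdot(\bar R_0-p)\big)\big|\,dz\prec\frac1m .$$

After this replacement, the terms of $w_k$ with $j\ne i$ vanish, since $\int\chi'=0$. For the other terms,

$$\int\mathbf 1\{z+\zeta_k\cdot(\bar R_0-\bar R_t)>0\}\;\chi'\big(z+\zeta_k\cdot(\bar R_0-p)\big)\,dz=-\chi\big(\zeta_k\cdot(\bar R_t-p)\big).$$

A Gaussian integral gives $\mathbb E\,\chi(\zeta_k\cdot v)=\Psi_i(v)$. Using Lemma 2 to replace $\hat\Sigma$ by $\Sigma$, we obtain

$$\mathbb E[w_k\chi'(\bar y_k)]=-\frac{\kappa_{ii}}{(2\pi m\Sigma^{L-1}_{ii})^{1/2}}\sum_{t\le*}\bar\rho_{t,i}\Psi_i(p-\bar R_t)+O_\prec(1/m).\tag{15}$$

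The prefactors in (14) and (15) multiply to $-Z_i\epsilon^2\sqrt m$. Therefore

$$Q_i(p)=\sum_{t\le*}\bar\rho_{t,i}\Psi_i(p-\bar R_t)+O_\prec(1/\lambda).$$

The term $t=*$ has modulus at most $\|p\|\Psi_i(p)\le C/\lambda$. Finally, $\Psi_i$ is $C\lambda$-Lipschitz and bounded by one. By Lemma 5, removing the bars costs $O_\prec(\lambda\epsilon^{3/2})=O_\prec(\lambda^{-5})$. This proves (4). ∎

### A.3 Proof of Thm. 2

Let $t_{\max}=\beta\eta^{-1}\log m$.

**The steps are not too small.** Since $\eta\|\Theta\|\le1/2$, the least singular value of $\Lambda_t$ is at least $e^{-2\|\Theta\|\eta t}$. Given the hidden layers, $r_0\sim\mathcal N(Y,\hat\Sigma^L)$, and $\hat\Sigma^L\succeq c\,\mathrm{Id}$ w.o.p. For $t\le t_{\max}$ and $i\in B_t$, the variable $(S_t\Lambda_tr_0)_i$ is then Gaussian with standard deviation at least $c\eta m^{-2\|\Theta\|\beta}$. The probability that one of these variables has modulus below $2\mu$ is at most

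$$C(t_{\max}+1)\,\mu\,\eta^{-1}m^{2\|\Theta\|\beta}\le Cm^{-2\beta}\log m .$$

By Lemma 4, outside an event of probability $O(m^{-2\beta}\log m)$,

$$|\rho_{t,i}|\ge\mu\qquad(t\le t_{\max},\ i\in B_t).\tag{16}$$

We assume (16) from now on. All other estimates below hold w.o.p., simultaneously in $t$ and $\theta$.

**The positions are ordered and separated.** Put $V(p)=p^T\Theta p$. We have $\rho_t^Tr_t\ge\|\rho_t\|^2/\eta$ and $2/\eta-\|\Theta\|\ge1$. Lemma 4 gives

$$V(R_t)-V(R_{t+1})=2\rho_t^T\Theta R_t-\rho_t^T\Theta\rho_t\ge\|\rho_t\|^2-O_\prec(m^{-1/6})\|\rho_t\| .$$

Summing over time yields

$$V(R_t)-V(R_{t'})\ge\mu^2/2\qquad(t\le t_{\max},\ t'>t).\tag{17}$$

The function $V$ is $C\log m$-Lipschitz on $\{\|p\|\le\log m\}$. Each $R_t$ with $t\le t_{\max}$ is therefore at distance at least $c\mu^2/\log m$ from all other $R_{t'}$.

**The peaks are resolved.** Recall that $\lambda=\mu^{-5}$ and $\Psi_i(v)\le C/(\lambda\|v\|)$. Thm. 1 has two consequences.

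- (i) Every point of $\mathcal P$ lies within $\mu^{7/2}$ of some $R_{t'}$. Otherwise we would have $\|Q(p)\|_\infty\prec\mu^{3/2}$.
- (ii) If $t\le t_{\max}$ and $\|p-R_t\|\le2\mu^3$, then $Q_i(p)=\rho_{t,i}\Psi_i(p-R_t)+O_\prec(\mu^3)$.

Let $R_t'$ be a grid point nearest to $R_t$. It satisfies $\Psi_i(R_t'-R_t)=1-O(\lambda^{-2})$. By (ii) and (16), it belongs to the initial set $\mathcal P$ for all $t\le t_{\max}$.

We show by induction that $\|\hat R_t-R_t\|\le\mu^{7/2}$ for $t\le t_{\max}$. By the induction hypothesis, the earlier rounds have removed all points within $\mu^{7/2}$ of $R_0,\dots,R_{t-1}$. By separation, they have not removed $R_t'$. By (17), points within $\mu^{7/2}$ of a later $R_{t'}$ have a smaller value of $V$ than $R_t'$. The claim now follows from (i).

**The outputs are accurate.** The points examined in step (b) include $R_t'$ and lie within $2\mu^3$ of $R_t$. Since $0<\Psi_i\le1$, (ii) gives $\hat\rho_{t,i}=\rho_{t,i}+O_\prec(\mu^3)$. As $\rho_{t,i}=0$ for $i\notin B_t$, (16) implies $\hat B_t=B_t$.

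For $i\in B_t$ we have $\eta_t=|B_t|\rho_{t,i}/r_{t,i}$ and $|r_{t,i}|\ge|\rho_{t,i}|\ge\mu$. By Lemma 4, $\Theta\hat R_t=r_t+O_\prec(\mu^{7/2})$. Hence $\hat\eta_t/\eta_t=1+O_\prec(\mu^2)$.

Finally, Lemma 3(a) with $\alpha=2/3$ gives

$$\theta_\infty-\theta_t=\sum_{t'\ge t}\phi_{\theta_{t'}}(X)^T\rho_{t'}=\phi_\theta(X)^TR_t+O_\prec(m^{-1/6})$$

in Euclidean norm. Together with (2), this yields $\|\hat\theta_t-\theta_t\|\prec\mu^{7/2}$. ∎

### A.4 Proofs of Thm. 3 and Cor. 1

**Proof of Thm. 3.** (a) Suppose that $O_\prec(m^{1/2+\nu})$ gates are flipped at every point of the path, for some $\nu>0$. This holds for $\nu=1/6$. Integrating Lemma 3(a) along the path gives, at each of its points $\theta$,

$$\sqrt m\,\big(h^l_\theta(x_i)-h^l(x_i)\big)=v+v',\qquad\|v\|_\infty\prec1,\qquad\|v'\|^2\prec m^{1/2+\nu}.$$

W.o.p., a flipped gate thus satisfies $\sqrt m\,|h^l_k(x_i)|\le2m^{\nu/3}$ or $|v'_k|\ge m^{\nu/3}$. Each alternative holds for $O_\prec(m^{1/2+\nu/3})$ indices, by Lemma 2 and the bound on $v'$ respectively. We may therefore replace $\nu$ by $\nu/3$. Any finite number of repetitions is allowed, so only $O_\prec(\sqrt m)$ gates are flipped at every point of the path.

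Lemma 3(a) now gives $\|\phi_\theta(X)-\phi(X)\|\prec m^{-1/4}$ on the path. Summing (1) and (7), we find

$$\theta_\infty-\theta_0=\phi(X)^TR_0+O_\prec(m^{-1/4}),\qquad r_0=\phi(X)\phi(X)^TR_0+O_\prec(m^{-1/4}).$$

By Lemma 2, $\phi(X)\phi(X)^T$ and its inverse are bounded w.o.p. Eliminating $R_0$ proves (a).

(b) Take $C=1/c_1$. The two runs share the iterate at $t=\lceil C\eta^{-1}\log m\rceil$. By Lemma 4, each remaining path has length $O_\prec(e^{-c_1\eta t})=O_\prec(1/m)$. ∎

**Proof of Cor. 1.** It suffices to consider $\gamma\le1/12$. The schedules differ in a batch or a learning rate at some fixed step. The algorithm of Sect. 4 does not depend on the schedule, and by Thm. 2 it distinguishes the two with probability tending to one. This proves the claim about total variation.

The upper bound on the distance follows from Thm. 3(a). If the lower bound fails, then $\theta_\infty$ is an observation of both minimizers. For large $m$, the conclusion of Thm. 2 then fails for at least one of the two schedules, which has probability at most $2m^{-\beta}$. ∎
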